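# Nonmonotone Inexact Newton Methods at Singular and Nonisolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact Newton method with max-type nonmonotone backtracking of memory $N$ for a continuously differentiable system $F(x)=0$. We show that the residuals tend to zero whenever infinitely many blocks of $N+1$ consecutive iterates and steps are uniformly bounded. Under this condition, a limit point is the limit of the whole sequence if, near it, $F'$ is Hölder continuous with exponent $p$ and the steps are $O(R_k^\gamma)$, where $R_k$ is the reference residual and $\gamma$ exceeds an explicit threshold. The limit may be singular and nonisolated. For $p=1$ the threshold is $(2^N-1)/(3\cdot 2^N-2)$. For $N\ge1$, examples with exact Newton steps show that the block condition cannot be dropped and that, for $p>0$, convergence can fail at the threshold. A stricter test on the damped steps removes both the block condition and the threshold. With this test, least-norm steps and forcing terms bounded away from zero, the method is locally convergent near every zero of a real analytic map.

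**Keywords:** Nonlinear Systems, Inexact Newton Methods, Nonmonotone Backtracking, Singular Solutions, Łojasiewicz Inequality.

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and both spaces carry arbitrary norms. An inexact Newton method [6] accepts any step that reduces the linearized residual by a factor less than one. Eisenstat and Walker [8] combined such steps with backtracking. They proved that a limit point at which $F'$ is invertible solves (1) and is the limit of the whole sequence.

Bonettini [5] relaxed this method in the manner of Grippo, Lampariello and Lucidi [9]. Fix an integer $N\ge0$ and put

$$f_k=\|F(x_k)\|,\qquad R_k=\max_{0\le j\le\min(N,k)}f_{k-j}. \tag{2}$$

The step $\bar s_k$ and the damping parameter $\alpha$ are required to satisfy

$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_kR_k, \tag{3}$$

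$$\|F(x_k+\alpha\bar s_k)\|\le\bigl(1-\alpha\beta(1-\bar\eta_k)\bigr)R_k. \tag{4}$$

The main result of that paper [5, Theorem 2.2] reaches the conclusion of [8] under two further assumptions: the whole sequence $\{\bar s_k\}$ is bounded, and $F$ is globally Lipschitz or has a compact level set. Invertibility of the Jacobian at the limit point is still required.

We improve this theorem without changing the algorithm. Our only global assumption is the *block condition*

$$\liminf_{k\to\infty}\Bigl(\|x_k\|+\sum_{i=0}^N\|\bar s_{k+i}\|\Bigr)<\infty. \tag{B}$$

At a limit point with invertible Jacobian, (B) turns out to be necessary and sufficient for the conclusion of [5].

Our main result, Theorem 2.2, also dispenses with invertibility. Assume (B), and assume that near a limit point $F'$ is Hölder continuous with exponent $p\in[0,1]$ and $\|\bar s_k\|=O(R_k^\gamma)$. Then the iterates converge, along a path of finite length, provided that

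$$\gamma>\gamma_*(N,p):=\frac{w}{1+(1+p)w},\qquad w:=\sum_{i=1}^N(1+p)^{-i}. \tag{5}$$

The case $p=0$ asks only that $F$ be continuously differentiable, and an invertible Jacobian gives $\gamma=1$. In particular,

$$\gamma_*(N,0)=\frac N{N+1},\qquad \gamma_*(N,1)=\frac{2^N-1}{3\cdot2^N-2}=0,\ \frac14,\ \frac3{10},\dots<\frac13 .$$

For all $N\ge1$ and $p\in(0,1]$ the range (5) is exact.

Several earlier results are close to ours.

- For the monotone method, [8] obtains convergence of the iterates from a step bound that is linear in the residual. For a line search with summable tolerances, bounded steps are known to force limit points to be solutions [4]. Our Theorem 2.1 is a counterpart of the latter fact for the rule (4).
- Convergence of the iterates of max-type descent methods under the Kurdyka–Łojasiewicz property is proved by Qian, Tao, Pan and Qi [13] and by Liu, Mordukhovich and Shen [11]. These theorems assume a decrease measured by the step length, a relative error condition, and a condition on the gaps between the reference value and the intermediate values. We assume none of the three. The idea of following these gaps comes from [13]. Here their decay is estimated, and the estimate produces (5).
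- Levenberg–Marquardt methods converge superlinearly to nonisolated zeros under Hölder error bounds; in [14] the order of the bound must exceed $(\sqrt5-1)/2$. We claim only linear or sublinear rates, but our result for analytic maps has no restriction on the order of the singularity.

Section 2 contains the convergence theorems for the method of [5]. In Section 3 we modify the test (4) and apply the results to analytic systems. Section 4 gives the two examples that show sharpness.

We write $N_\delta(x)$ for the open ball with centre $x$ and radius $\delta$, and we use two standard inequalities. The first follows from the integral form of the remainder, the second from concavity.

**Lemma 1.1** For all $x,s\in\mathbb R^n$,

$$\|F(x+s)-F(x)-F'(x)s\|\le\|s\|\max_{0\le t\le1}\|F'(x+ts)-F'(x)\|.$$

**Lemma 1.2** If $0\le v\le u$, $u>0$ and $0<\kappa\le1$, then $u^{\kappa-1}(u-v)\le(u^\kappa-v^\kappa)/\kappa$.

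## 2 Convergence of the nonmonotone inexact Newton method

We first recall the method of [5].

**Algorithm 2.1**

*Step 1.* Choose $x_0$, $\beta\in(0,1)$, $\eta_{max}\in(0,1)$ and $0<\theta_{min}<\theta_{max}<1$. Set $k=0$.

*Step 2.* Find $\bar\eta_k\in[0,\eta_{max}]$ and $\bar s_k$ satisfying (3). Set $\alpha=1$.

*Step 3.* While (4) fails, replace $\alpha$ by $\theta\alpha$ with some $\theta\in[\theta_{min},\theta_{max}]$.

*Step 4.* Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_k\bar s_k$. Increase $k$ and go to Step 2.

The algorithm *breaks down* if some iterate cannot be computed. Throughout, we put

$$c=\beta(1-\eta_{max}),\qquad c'=(1-\beta)(1-\eta_{max}),$$

$$E_k(\alpha)=\|F(x_k+\alpha\bar s_k)-F(x_k)-\alpha F'(x_k)\bar s_k\|.$$

From (4) we have

$$f_{k+1}\le(1-c\alpha_k)R_k, \tag{6}$$

so $\{R_k\}$ is nonincreasing.

**Lemma 2.1** For $\alpha\in(0,1]$,

$$\|F(x_k+\alpha\bar s_k)\|\le(1-\alpha)f_k+\alpha\bar\eta_kR_k+E_k(\alpha). \tag{7}$$

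If $E_k(\alpha)\le c'\alpha R_k$, then

$$\|F(x_k+\alpha\bar s_k)\|\le(1-\alpha)f_k+\alpha\bigl(1-\beta(1-\bar\eta_k)\bigr)R_k, \tag{8}$$

and (8) implies (4). If $E_k(\alpha)\le c'\alpha R_k$ for all $\alpha\in(0,a]$, where $a\le1$, then Step 3 terminates with $\alpha_k\ge\theta_{min}a$.

*Proof.* Write

$$F(x_k)+\alpha F'(x_k)\bar s_k=(1-\alpha)F(x_k)+\alpha\bigl(F(x_k)+F'(x_k)\bar s_k\bigr)$$

and use (3). This gives (7). Inequality (8) follows because $\bar\eta_k+c'\le1-\beta(1-\bar\eta_k)$, and it implies (4) because $f_k\le R_k$. Under the last hypothesis every rejected trial value exceeds $a$, which gives the bound on $\alpha_k$. □

Since $E_k(\alpha)=o(\alpha)$, Step 3 terminates whenever $R_k>0$.

**Lemma 2.2** For all $M,L>0$ there is $\tau>0$ such that $\alpha_k\ge\tau$ whenever $\|x_k\|+\|\bar s_k\|\le M$ and $R_k\ge L$.

*Proof.* Let $\omega$ be the modulus of continuity of $F'$ on $\{\|x\|\le M\}$. By Lemma 1.1, $E_k(\alpha)\le\alpha M\omega(\alpha M)$. Choose $a\in(0,1]$ with $M\omega(aM)\le c'L$ and apply Lemma 2.1. □

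**Theorem 2.1** If Algorithm 2.1 does not break down and (B) holds, then $R_k\to0$. In particular, every limit point of $\{x_k\}$ solves (1).

*Proof.* Suppose that $L=\lim R_k>0$. By (B) there are $M>0$ and infinitely many $k$ such that

$$\|x_{k+i}\|+\|\bar s_{k+i}\|\le M\qquad(i=0,\dots,N).$$

For these $k$, Lemma 2.2 and (6) give $f_{k+1+i}\le(1-c\tau)R_k$ for $i=0,\dots,N$. Hence $R_{k+N+1}\le(1-c\tau)R_k$. Passing to the limit gives $L\le(1-c\tau)L$, a contradiction. □

To study the iterates near a point $x_*$, we introduce two local assumptions. Here $\delta,K,\Gamma>0$, $p\in[0,1]$ and $\gamma\in(0,1]$.

**A1.** $\|F'(x)-F'(y)\|\le K\|x-y\|^p$ for all $x,y\in N_\delta(x_*)$.

**A2.** $\|\bar s_k\|\le\Gamma R_k^\gamma$ whenever $x_k\in N_\delta(x_*)$.

For $p=0$, A1 only says that $F'$ is bounded near $x_*$, so it always holds.

A step with $\alpha_j$ close to one leaves $f_{j+1}$ well below $R_j$. The next $N$ steps may bring the residual back almost to $R_j$, and then the first step is hardly visible in the sequence $\{R_k\}$. The following lemma bounds this loss.

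**Lemma 2.3** Assume A1 and A2, and suppose that Algorithm 2.1 does not break down. There are $r\in(0,1]$ and $C>0$ such that

$$\alpha_j\le C\,B_j^{\,w}\,\frac{R_j-R_{j+N+1}}{R_j},\qquad B_j:=\max\{1,R_j^{(1+p)\gamma-1}\}, \tag{9}$$

whenever $x_j\in N_{\delta/2}(x_*)$ and $0<R_j\le r$.

*Proof.* Choose $r\le1$ with $(N+1)\Gamma r^\gamma<\delta/2$, and write $R=R_j$, $B=B_j$. By A2 and induction, $x_j,\dots,x_{j+N+1}$ lie in $N_\delta(x_*)$, and $\|\bar s_i\|\le\Gamma R^\gamma$ for $j\le i\le j+N$. For these $i$, Lemma 1.1 and A1 give

$$E_i(\alpha_i)\le K\Gamma^{1+p}\alpha_i^{1+p}BR.$$

Define the gaps $g_i=1-f_i/R\in[0,1]$ for $i\ge j$. By (6), $g_{i+1}\ge c\alpha_i$. By (7), $f_{i+1}\le f_i+\alpha_iR+E_i(\alpha_i)$. Hence, for $j\le i\le j+N$,

$$g_i\le g_{i+1}+\alpha_i+K\Gamma^{1+p}B\alpha_i^{1+p}\le C_1\bigl(g_{i+1}+Bg_{i+1}^{1+p}\bigr),$$

where $C_1\ge1$ does not depend on $i$ or $j$. One of the two terms in parentheses is at least $\varepsilon g_i$, where $\varepsilon=1/(2C_1)$. Therefore

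$$g_{i+1}\ge\varepsilon\min\bigl\{g_i,\ (g_i/B)^{1/(1+p)}\bigr\}. \tag{10}$$

Put $w_0=0$ and $w_{l+1}=(1+w_l)/(1+p)$. This sequence is increasing and $w_N=w$. We claim that

$$g_{j+1+l}\ge\varepsilon^lc\alpha_jB^{-w_l}\qquad(0\le l\le N).$$

The case $l=0$ is the inequality $g_{j+1}\ge c\alpha_j$. Suppose that the claim holds for some $l<N$, and put $u=\varepsilon^lc\alpha_j\le1$. Then (10) gives

$$g_{j+2+l}\ge\varepsilon\min\bigl\{uB^{-w_l},\ u^{1/(1+p)}B^{-w_{l+1}}\bigr\}\ge\varepsilon uB^{-w_{l+1}},$$

which proves the claim.

Since $R_{j+N+1}$ is the largest of $f_{j+1},\dots,f_{j+N+1}$, we conclude that $1-R_{j+N+1}/R\ge\varepsilon^Nc\alpha_jB^{-w}$. This is (9). □

The next lemma is the telescoping argument used with Łojasiewicz inequalities, as in [1].

**Lemma 2.4** Let $D,\kappa,r,\delta'>0$, and suppose that

$$\|x_{j+1}-x_j\|\le D\bigl(R_j^\kappa-R_{j+N+1}^\kappa\bigr) \tag{11}$$

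whenever $x_j\in N_{\delta'}(x_*)$ and $R_j\le r$. Suppose also that, for some $k$,

$$R_k\le r,\qquad \|x_k-x_*\|+D(N+1)R_k^\kappa<\delta'.$$

Then, for all $i\ge k$, we have $x_i\in N_{\delta'}(x_*)$ and

$$\sum_{j\ge i}\|x_{j+1}-x_j\|\le D(N+1)R_i^\kappa.$$

*Proof.* For $J\ge i$, the sum of $R_j^\kappa-R_{j+N+1}^\kappa$ over $i\le j\le J$ is at most $(N+1)R_i^\kappa$. Thus, if $x_k,\dots,x_J\in N_{\delta'}(x_*)$, then $\|x_{J+1}-x_k\|\le D(N+1)R_k^\kappa$, and so $x_{J+1}\in N_{\delta'}(x_*)$. By induction (11) holds for all $j\ge k$, and summation gives the estimate. □

We can now prove the main theorem.

**Theorem 2.2** Suppose that Algorithm 2.1 does not break down and that (B) holds. Let $x_*$ be a limit point of $\{x_k\}$. Then $F(x_*)=0$. If A1 and A2 hold with $\gamma>\gamma_*(N,p)$, then

$$\sum_k\|x_{k+1}-x_k\|<\infty,\qquad x_k\to x_*,\qquad\|x_k-x_*\|=O(R_k^\kappa),$$

where

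$$\kappa=\gamma-w\max\{0,\,1-(1+p)\gamma\}>0.$$

*Proof.* By Theorem 2.1, $R_k\to0$ and $F(x_*)=0$. Condition (5) is equivalent to $\kappa>0$, and $\kappa\le1$.

Let $x_j\in N_{\delta/2}(x_*)$ and $0<R_j\le r$, with $r$ as in Lemma 2.3. Since $R_j\le1$, we have $R_j^\gamma B_j^w=R_j^\kappa$. By A2, (9) and Lemma 1.2,

$$\|x_{j+1}-x_j\|\le\alpha_j\Gamma R_j^\gamma\le C\Gamma R_j^{\kappa-1}(R_j-R_{j+N+1})\le\frac{C\Gamma}{\kappa}\bigl(R_j^\kappa-R_{j+N+1}^\kappa\bigr).$$

If $R_j=0$, then $\bar s_j=0$ by A2. So (11) holds in both cases, with $\delta'=\delta/2$.

Since $x_*$ is a limit point and $R_k\to0$, some index $k$ satisfies the remaining hypothesis of Lemma 2.4. The sequence therefore has finite length, its limit is $x_*$, and the estimate in that lemma gives $\|x_k-x_*\|=O(R_k^\kappa)$. □

**Corollary 2.1** Let $m=n$ and suppose that Algorithm 2.1 does not break down. Let $x_*$ be a limit point of $\{x_k\}$ with $F'(x_*)$ invertible. Then the following are equivalent:

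(i) $F(x_*)=0$ and $x_k\to x_*$;

(ii) condition (B) holds.

They hold, in particular, if $\{\bar s_k\}$ is bounded, or if $F'$ is invertible at every limit point.

*Proof.* Near $x_*$ the matrices $F'(x)^{-1}$ are bounded, and (3) gives

$$\|\bar s_k\|\le\|F'(x_k)^{-1}\|(1+\eta_{max})R_k. \tag{12}$$

So A1 and A2 hold with $p=0$ and $\gamma=1$. Hence (ii) implies (i) by Theorem 2.2. Conversely, (i) and (12) imply that the iterates and the steps are bounded, which gives (ii).

If $\{\bar s_k\}$ is bounded, (B) holds along any subsequence converging to $x_*$. Finally, suppose that $F'$ is invertible at every limit point, and let $x_{k_j}\to x_*$. By (12), $\{\bar s_{k_j}\}$ is bounded. Passing to a subsequence, $x_{k_j+1}$ converges to a limit point, and so $\{\bar s_{k_j+1}\}$ is bounded too. Repeating this $N$ times gives (B). □

Corollary 2.1 contains [5, Theorem 2.2], with neither Lipschitz continuity nor compactness.

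**Theorem 2.3** Assume all the hypotheses of Theorem 2.2.

(i) If $\gamma=1$, or if $p>0$ and $(1+p)\gamma\ge1$, then $R_k\to0$ and $x_k\to x_*$ R-linearly.

(ii) If $p>0$ and $\nu:=(1-(1+p)\gamma)/p>0$, then $R_k=O(k^{-1/\nu})$ and $\|x_k-x_*\|=O(k^{-\kappa/\nu})$.

*Proof.* We may assume that all $R_k$ are positive. Put $\nu=0$ in case (i). We first show that $\alpha_k\ge\tau R_k^\nu$ for some $\tau>0$ and all large $k$.

If $\gamma=1$, Lemma 1.1 gives $E_k(1)=o(R_k)$, so $\alpha_k=1$ for large $k$. If $p>0$, then $E_k(\alpha)\le K\Gamma^{1+p}\alpha^{1+p}B_kR_k$ for large $k$. Lemma 2.1 then gives $\alpha_k\ge\tau B_k^{-1/p}=\tau R_k^\nu$.

The function $t\mapsto t-c\tau t^{1+\nu}$ is increasing near $0$. Hence (6) gives, for large $k$,

$$R_{k+N+1}\le R_k(1-c\tau R_k^\nu).$$

For $\nu=0$ this is linear convergence. For $\nu>0$ it implies $R_{k+N+1}^{-\nu}\ge R_k^{-\nu}+\nu c\tau$. The bounds on the iterates follow from Theorem 2.2. □

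## 3 An application: a modified backtracking rule and analytic systems

Both (B) and (5) are needed because a step with very small $\alpha$ may raise the residual almost to $R_k$. Inequality (8) forbids this, and by Lemma 2.1 it can be enforced by backtracking.

**Algorithm 3.1** Proceed as in Algorithm 2.1, with the test (8) in place of (4) in Step 3.

The two tests coincide when $\alpha=1$, and also when $N=0$. Convex combinations of the current and the maximal value have been used as reference values before [2]; in (8) the weight is the trial value of $\alpha$ itself. Inequality (6) and Lemmas 2.1, 2.2 and 2.4 remain valid, with the same proofs.

**Lemma 3.1** If Algorithm 3.1 computes $x_{j+N+1}$, then $R_{j+N+1}\le(1-c\alpha_j)R_j$.

*Proof.* By (6), $f_{j+1}\le(1-c\alpha_j)R_j$. For $i>j$, (8) gives

$$f_{i+1}\le(1-\alpha_i)f_i+\alpha_i(1-c)R_j.$$

Since $1-c\le1-c\alpha_j$, induction gives $f_i\le(1-c\alpha_j)R_j$ for all $i>j$. □

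**Theorem 3.1** Suppose that Algorithm 3.1 does not break down.

(i) If $\liminf_k(\|x_k\|+\|\bar s_k\|)<\infty$, then $R_k\to0$.

(ii) Let $x_*$ be a limit point at which A2 holds for some $\gamma\in(0,1]$. Then $F(x_*)=0$, the sequence converges to $x_*$ with finite length, and $\|x_k-x_*\|=O(R_k^\gamma)$.

In particular, (ii) applies to every limit point with invertible Jacobian, with no other assumption.

*Proof.* (i) Suppose that $L=\lim R_k>0$. By Lemmas 2.2 and 3.1, $R_{k+N+1}\le(1-c\tau)R_k$ for infinitely many $k$, which is impossible.

(ii) By A2 and (i), $R_k\to0$, so $F(x_*)=0$. If $x_j\in N_\delta(x_*)$, then A2 and Lemmas 3.1 and 1.2 give

$$\|x_{j+1}-x_j\|\le\frac{\Gamma}{c\gamma}\bigl(R_j^\gamma-R_{j+N+1}^\gamma\bigr). \tag{13}$$

Now apply Lemma 2.4. The last assertion follows from (12). □

When $F'$ is singular, (3) alone does not bound the step, so A2 depends on how the step is selected. Fix $\eta_{min}\in(0,\eta_{max}]$ and define

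$$\mu(x)=\inf\{\|s\|:\ \|F(x)+F'(x)s\|\le\eta_{min}\|F(x)\|\}\in[0,\infty].$$

We call the steps *nearly minimal* if $\|\bar s_k\|\le\Lambda\mu(x_k)$ for all $k$ and some constant $\Lambda$. If $\bar\eta_k\ge\eta_{min}$, a least-norm solution of (3) has this property with $\Lambda=1$. Least-norm steps of this kind appear in [10].

For example, suppose that $F(x_*)=0$ and that the error bound $\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|$ holds near $x_*$. By Lemma 1.1, the step from $x$ to a nearest zero has linearized residual $o(\|F(x)\|)$ as $x\to x_*$. Thus $\mu(x)\le C\|F(x)\|$ near $x_*$, and nearly minimal steps satisfy A2 with $\gamma=1$.

For analytic maps, A2 holds with some exponent at every zero. To prove this we use three facts about globally subanalytic sets and functions [3, 7].

(a) This class contains the semialgebraic sets and the restrictions of analytic maps to closed balls inside their domains. It is closed under Boolean operations, products and projections, hence under first-order definitions.

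(b) If $\hat x$ lies in the closure of such a set $A$, there is an arc $x(t)$, analytic near $t=0$, with $x(0)=\hat x$ and $x(t)\in A$ for small $t>0$.

(c) If such a function $\psi\ge0$ satisfies $\psi(r)\to0$ as $r\downarrow0$, then $\psi(r)\le Cr^\gamma$ for small $r>0$, with some $C,\gamma>0$.

**Lemma 3.2** Let $F$ be real analytic near a zero $x_*$. There are $C,\delta>0$ and $\gamma\in(0,1]$ such that

$$\mu(x)\le C\|F(x)\|^\gamma\qquad\text{for all }x\in N_\delta(x_*).$$

For $m=1$ this is the Łojasiewicz gradient inequality. The proof adapts the classical device of differentiating along an arc.

*Proof.* Since all norms are equivalent and $\eta_{min}>0$ is arbitrary, we may use Euclidean norms. Let $Q$ be a closed ball centred at $x_*$ such that $F$ is analytic in a neighbourhood of $Q$. Put

$$\mu_1=\min\{1,\mu\},\qquad\psi(r)=\sup\{\mu_1(x):\ x\in Q,\ \|F(x)\|\le r\}.$$

By (a), $\mu_1|_Q$ and $\psi$ are globally subanalytic. Note that $\mu_1$ vanishes at the zeros of $F$.

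Suppose that $\psi(r)$ does not tend to $0$ as $r\downarrow0$. Then, for some $\varepsilon>0$, the closure of $A=\{x\in Q:\mu_1(x)\ge\varepsilon\}$ contains a zero $\hat x$ of $F$. Take an arc as in (b). The analytic function $F(x(t))$ vanishes at $t=0$ but not for small $t>0$. Hence there are an integer $d\ge1$ and a vector $v\ne0$ with

$$F(x(t))=t^dv+O(t^{d+1}),\qquad F'(x(t))\dot x(t)=d\,t^{d-1}v+O(t^d).$$

The vector $s(t)=-(t/d)\dot x(t)$ therefore satisfies

$$F(x(t))+F'(x(t))s(t)=O(t^{d+1})=o(\|F(x(t))\|).$$

It follows that $\mu(x(t))\le\|s(t)\|\to0$, which contradicts $x(t)\in A$.

Thus $\psi(r)\to0$. By (c), $\mu_1(x)\le C\|F(x)\|^\gamma<1$ near $x_*$, and there $\mu=\mu_1$. Decreasing $\gamma$ if necessary, we may take $\gamma\le1$. □

**Theorem 3.2** Let $F$ be real analytic on $\mathbb R^n$.

(i) Suppose that Algorithm 3.1 uses nearly minimal steps and does not break down. Then either $\{x_k\}$ converges with finite length to a zero of $F$, or every limit point $x_*$ satisfies

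$$\min_s\|F(x_*)+F'(x_*)s\|\ge\eta_{min}\|F(x_*)\|>0.$$

(ii) Let Algorithm 3.1 use $\bar\eta_k\in[\eta_{min},\eta_{max}]$ and least-norm solutions of (3). Let $x_*$ be any zero of $F$ and let $\delta'>0$. If $x_0$ is close enough to $x_*$, the algorithm does not break down, and the iterates stay in $N_{\delta'}(x_*)$ and converge to a zero of $F$.

(iii) Suppose that Algorithm 2.1 uses nearly minimal steps, does not break down and satisfies (B). Then every limit point $x_*$ is a zero. The sequence converges to $x_*$ if this zero is isolated, or if Lemma 3.2 holds at $x_*$ with $\gamma>\gamma_*(N,1)$.

*Proof.* (i) If some limit point is a zero, A2 holds there by Lemma 3.2, and Theorem 3.1 gives the first alternative. Otherwise, suppose that a limit point $x_*$ and a vector $s$ satisfy

$$\|F(x_*)+F'(x_*)s\|<\eta_{min}\|F(x_*)\|.$$

By continuity, $\mu\le\|s\|$ near $x_*$. Theorem 3.1(i) then gives $F(x_*)=0$, a contradiction.

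(ii) Take $C,\delta,\gamma$ from Lemma 3.2. We may assume $\delta'\le\delta/2$. At an iterate in $N_\delta(x_*)$ the step exists and satisfies A2 with $\Gamma=C$. Step 3 also terminates there, since either $R_k>0$ or $\bar s_k=0$.

Choose $r>0$ with $(N+1)Cr^\gamma<\delta/2$. If $x_j\in N_{\delta'}(x_*)$ and $R_j\le r$, the next $N+1$ iterates exist and lie in $N_\delta(x_*)$, so (13) holds for this $j$. As $R_0=\|F(x_0)\|$, the induction in the proof of Lemma 2.4 can start at $k=0$ when $x_0$ is close to $x_*$. It shows that all iterates exist, lie in $N_{\delta'}(x_*)$ and converge. The limit is a zero by Theorem 3.1(i).

(iii) By Theorem 2.1, $R_k\to0$ and $F(x_*)=0$. By Lemma 3.2, A2 holds. If $\gamma>\gamma_*(N,1)$, apply Theorem 2.2 with $p=1$.

If $x_*$ is an isolated zero, let $\varepsilon>0$ be small. For large $k$ we have $\Gamma R_k^\gamma<\varepsilon$, and $x_k$ avoids the compact set $\{\varepsilon\le\|x-x_*\|\le2\varepsilon\}$, on which $F\ne0$. Hence $x_k\in N_\varepsilon(x_*)$ implies $x_{k+1}\in N_\varepsilon(x_*)$ for large $k$. Since $x_*$ is a limit point, $x_k\to x_*$. □

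## 4 Examples

In this section Algorithm 2.1 is run with Euclidean norms, exact Newton steps ($\bar\eta_k=0$) and a constant reduction factor $\theta$. We fix any $N\ge1$, $\beta\in(0,1/2)$ and $\theta\in(0,1)$. In both examples the Jacobian is invertible at every iterate, so the starting point determines the run.

The first example shows that (B) cannot be dropped, even for a polynomial with compact level sets. Thus the theorem of Eisenstat and Walker, as it stands, fails for every positive memory.

**Theorem 4.1** Let $F(x)=1+x^2$ on $\mathbb R$. For a suitable $x_0$, Algorithm 2.1 does not break down and has the limit points $1$ and $-1$, although $F'(\pm1)\ne0$ and $F(\pm1)\ne0$.

*Proof.* For $y>0$ let $X(y)=y+\sqrt{1+y^2}$. The full Newton step from $X(y)$ leads to $y$. The Newton step from $y$, damped by the factor

$$A(y,y')=\frac{2y\,(y+X(y'))}{1+y^2},$$

leads to $-X(y')$.

Choose an integer $d\ge1$ with $\theta^d<1-2\beta$. Put $a_j=\theta^{q+jd}$, where $q$ is a large integer, and $I_j=[a_j/4,a_j/2]$. For every $y'\in I_{j+1}$ we have

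$$A(a_j/4,y')\le a_j\le A(a_j/2,y'),$$

so there is $y\in I_j$ with $A(y,y')=a_j$. Hence any finite number of the equations $A(y_j,y_{j+1})=a_j$ can be solved backwards with $y_j\in I_j$. By compactness of $\prod_jI_j$, all of them have a common solution $\{y_j\}$. These equations give

$$2y_j=a_j+O(a_j^2),\qquad F(X(y_j))=2+a_j+O(a_j^2),$$

with constants independent of $j$ and $q$.

We claim that the run from $x_0=X(y_0)$ is

$$x_{2j}=(-1)^jX(y_j),\qquad x_{2j+1}=(-1)^jy_j.$$

By symmetry it suffices to check the steps from the positive points. At $X(y_j)$ the full step is accepted, because $1+y_j^2\le2(1-\beta)$ for large $q$.

At $y_j$, every trial value $\alpha\ge a_j/\theta$ leads to a point not greater than $-1/\theta$. There $F\ge1+\theta^{-2}>F(x_0)$ for large $q$, so the trial is rejected. The next trial value is $a_j$. Since $N\ge1$, we have $R_{2j+1}\ge F(X(y_j))$, and

$$(1-\beta a_j)F(X(y_j))-F(X(y_{j+1}))=(1-2\beta-\theta^d)a_j+O(a_j^2)>0$$

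for large $q$. So $a_j$ is accepted. This proves the claim, and $X(y_j)\to1$. □

The second example shows that the range (5) is exact. As in other counterexamples for line search methods [12], we prescribe the iterates first and then complete the map.

**Theorem 4.2** Let $p\in(0,1]$ and $0<\gamma\le\gamma_*(N,p)$. There are a map $F:\mathbb R^{N+2}\to\mathbb R^{N+2}$ and a starting point such that:

(i) $F'$ is Hölder continuous with exponent $p$ on bounded sets, and $F\in C^\infty$ if $p=1$;

(ii) Algorithm 2.1 does not break down, $\{x_k\}$ is bounded, and every $F'(x_k)$ is invertible;

(iii) $R_k\to0$ and $\|\bar s_k\|\le\Gamma R_k^\gamma$ for all $k$, with some constant $\Gamma$;

(iv) every point of a nondegenerate segment is a limit point of $\{x_k\}$.

*Proof.* Write $x=(t,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$ and put

$$h(x)=z+H(y),\qquad H(y)=\sum_{i=1}^N|y_i|^{1+p}.$$

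We first construct a run for the single equation $h=0$, with $h(x_k)+h'(x_k)\bar s_k=0$ for all $k$. It consists of cycles of $N+1$ steps. The first step of a cycle moves along the $t$ axis, and the other $N$ steps raise the residual almost to its previous level.

*Choice of the parameters.* Since $\gamma_*<1/(1+p)$, the number $b=1-(1+p)\gamma$ is positive. Put $e_i=bw_i$, with $w_i$ as in the proof of Lemma 2.3. Then

$$0=e_0<e_1<\dots<e_N,\qquad\frac{1+e_{i-1}}{1+p}-e_i=\gamma,\qquad\gamma\le e_N. \tag{14}$$

The last inequality is equivalent to $\gamma\le\gamma_*$.

Let $\rho_0\in(0,1)$ be small. Given $\rho_j$, let $a_{j,i}$, for $1\le i\le N$, be the integer power of $\theta$ in the interval $(\theta\rho_j^{e_i},\rho_j^{e_i}]$, and put

$$\rho_{j+1}=(1-a_{j,N})\rho_j.$$

The sequence $\rho_j$ decreases. Its limit is $0$, since otherwise $a_{j,N}$ would be bounded away from zero. Hence $\sum_ja_{j,N}=\infty$. As $a_{j,N}\le\rho_j^{e_N}\le\rho_j^\gamma$, we obtain

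$$\sum_j\rho_j^\gamma=\infty. \tag{15}$$

Next define $a_{0,0}=1/(1+p)$ and

$$a_{j+1,0}=1-\frac p{1-a_{j,N}}\sum_{i=1}^N(1-a_{j,i})a_{j,i-1}. \tag{16}$$

This recursion has the form $a_{j+1,0}=1-u_ja_{j,0}-v_j$, where

$$u_j=\frac{p(1-a_{j,1})}{1-a_{j,N}}\in(0,1]$$

and $v_j$ collects the terms with $i\ge2$. With $\bar a_j=(1-v_j)/(1+u_j)$ we have $a_{j+1,0}-\bar a_j=-u_j(a_{j,0}-\bar a_j)$, and so

$$|a_{j+1,0}-\bar a_{j+1}|\le|a_{j,0}-\bar a_j|+|\bar a_j-\bar a_{j+1}|.$$

Now $\bar a_j$ is a fixed smooth function of $(a_{j,1},\dots,a_{j,N})$, equal to $1/(1+p)$ at the origin. Each of these $N$ variables is nonincreasing in $j$. Therefore $\sum_j|\bar a_j-\bar a_{j+1}|=O(\sum_{i\ge1}a_{0,i})$, and

$$\sup_j\Bigl|a_{j,0}-\frac1{1+p}\Bigr|\to0\qquad\text{as }\rho_0\to0.$$

Since $\beta<1/(1+p)<1$ and the exponents $e_i$ increase, we can fix $\rho_0$ so small that, for all $j$,

$$\beta<a_{j,0}<1,\qquad1-a_{j,i}-\frac{a_{j,i}}{a_{j,i-1}}>\theta\quad(1\le i\le N). \tag{17}$$

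In particular $a_{j,0}>a_{j,1}>\dots>a_{j,N}$.

Finally, choose pairwise distinct numbers $t_0=0,t_1,t_2,\dots$ with $\rho_j^\gamma\le|t_{j+1}-t_j|\le2\rho_j^\gamma$. We let them increase until they exceed $1$, then decrease until they are negative, and so on. By (15) the direction changes infinitely often. The sequence $\{t_j\}$ is bounded, and every point of $[0,1]$ is a limit point of it.

*The cycles.* Cycle $j$ starts at a point $x_{j(N+1)}$ with

$$t=t_j,\qquad h=\rho_j,\qquad pH(y)=(1-a_{j,0})\rho_j. \tag{18}$$

Choose $x_0$ to satisfy (18) for $j=0$. We show by induction that the values of $h$ produced in cycle $j$ are

$$(1-a_{j,0})\rho_j<(1-a_{j,1})\rho_j<\dots<(1-a_{j,N})\rho_j=\rho_{j+1}.$$

The reference value is then $\rho_j$ at each of the $N+1$ steps of that cycle.

The first step is

$$\bar s=\bigl(t_{j+1}-t_j,\ (1+p)H(y)-\rho_j,\ -y\bigr).$$

It satisfies $h+h'\bar s=0$ and leads to a point with $y=0$, at which $h=(1-a_{j,0})\rho_j$ by (18). By (17) it is accepted with $\alpha=1$. Its norm is $O(\rho_j^\gamma)$, because $\gamma<1/(1+p)$.

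Now let $1\le i\le N$, and abbreviate $a_i=a_{j,i}$ and $\rho=\rho_j$. The current point has $y_i=0$ and $h=(1-a_{i-1})\rho$. Let $\bar s$ have $z$-component $-h$, $y_i$-component

$$\frac{\bigl((1-a_i)a_{i-1}\rho\bigr)^{1/(1+p)}}{a_i},$$

and all other components zero. Since $\partial h/\partial y_i=0$ at this point, $h+h'\bar s=0$. By (14), $\|\bar s\|=O(\rho^\gamma)$. Moreover,

$$\frac{h(x+\alpha\bar s)}\rho=(1-\alpha)(1-a_{i-1})+\Bigl(\frac\alpha{a_i}\Bigr)^{1+p}(1-a_i)a_{i-1}.$$

For $\alpha=\lambda a_i\le1$ with $\lambda\ge1/\theta$, the right-hand side is at least

$$1+a_{i-1}\Bigl[\lambda\Bigl(1-a_i-\frac{a_i}{a_{i-1}}\Bigr)-1\Bigr],$$

which exceeds $1$ by (17). So these trial values are rejected. For $\alpha=a_i$ the right-hand side equals $1-a_i$, and the trial is accepted.

After the step with $i=N$ we have $h=\rho_{j+1}$ and $H(y)=\rho_j\sum_{i=1}^N(1-a_i)a_{i-1}$. By (16), this is (18) for $j+1$, and the induction is complete.

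The components $y$ and $z$ tend to zero along the run. Hence the run is bounded, (iii) holds, and every point of $[0,1]\times\{0\}\times\{0\}$ is a limit point.

*Completion to a square system.* The iterates are pairwise distinct: those produced in different cycles differ in $t$, those produced in the same cycle differ in $y$, and only $x_0$ has $t=t_0$. Since $h(x_k)>0$ and $h(x_k)\to0$, each $x_k$ is the centre of an open ball containing no other iterate.

Let $\chi_k$ be a smooth function with compact support in this ball and equal to $1$ near $x_k$. Let $P_k:\mathbb R^{N+2}\to\mathbb R^{N+1}$ be linear, with kernel spanned by $\bar s_k$. Define

$$G(x)=\sum_k\varepsilon_k\chi_k(x)P_k(x-x_k),$$

where $\varepsilon_k>0$ is so small that the $k$-th term and its derivatives up to order $k$ are bounded by $2^{-k}$. Then $G\in C^\infty$, $G(x_k)=0$ and $G'(x_k)=\varepsilon_kP_k$.

The map $F=(h,G)$ satisfies (i), and $F'(x_k)\bar s_k=-F(x_k)$. The matrix $F'(x_k)$ is invertible, because the kernel of $P_k$ is spanned by $\bar s_k$ and $h'(x_k)\bar s_k\ne0$. Finally, $\|F\|\ge|h|$, with equality at the iterates. So the same trial values are accepted and rejected for $F$ as for $h$, and the run is unchanged. □

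As $p\downarrow0$ we have $\gamma_*(N,p)\to N/(N+1)$. Theorem 4.2 therefore also gives continuously differentiable counterexamples for every $\gamma<N/(N+1)$. It does not cover the endpoint $p=0$, $\gamma=N/(N+1)$.

## 5 Conclusions

At a limit point with invertible Jacobian, the nonmonotone inexact Newton method converges to a zero exactly when the block condition (B) holds. Under (B) and the local assumptions A1 and A2, convergence extends to singular and nonisolated zeros when $\gamma>\gamma_*(N,p)$. This range is exact for $N\ge1$ and $p>0$.

Replacing the test (4) by (8) leaves the acceptance of full steps unchanged and removes both (B) and the threshold. With least-norm steps and forcing terms bounded away from zero, the modified method converges locally near every zero of an analytic map. We have not determined whether the original test (4) also gives convergence for analytic maps and least-norm steps when $\gamma\le\gamma_*(N,1)$; the smooth map in Theorem 4.2 is not analytic.
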